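# Loci of constant length suffice for partitioned likelihood on species trees of any size, given short branches and limited lineage sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully partitioned maximum likelihood selects one tree topology for many loci and refits every branch length at every locus. Roch, Nute and Warnow showed that, for each locus length, some four-taxon tree misleads it. The branches in their examples shrink as the loci get longer. This leaves open the case where branch lengths stay in a fixed range and the number $n$ of taxa is so large that each locus has far more free parameters than sites.

We prove a positive result in this case, for the two-state symmetric substitution model under the multispecies coalescent. Suppose that branch lengths lie between an arbitrary $f>0$ and a small absolute constant, and that scaled population sizes are below a bound depending only on $f$. Then there is a length $L_0$, depending on $f$ but not on $n$, such that fully partitioned likelihood is statistically consistent at every locus length $L\ge L_0$. It recovers the unrooted species tree from $O(\log n)$ loci, which is the optimal order for loci of bounded length. The true branch lengths may differ between loci, the fitted ones are unrestricted, and a small constant fraction of the loci may be arbitrary.

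## Introduction

Phylogenomic studies combine many loci sampled from hundreds or thousands of species. Loci evolve at different rates on different lineages, and because of incomplete lineage sorting (ILS) they need not share a genealogy. A standard response is *fully partitioned maximum likelihood*, which asks for a common topology but gives each locus its own $2n-3$ branch lengths.

The known theory for concatenated analyses is largely negative. Unpartitioned likelihood can be positively misleading under the multispecies coalescent (MSC) [14]. With one site per locus, partitioned likelihood coincides with parsimony [15]. Roch, Nute and Warnow [12] proved that no bounded locus length protects it: for every $L$ there is a four-taxon tree on which it converges to the wrong topology, even without ILS. Since each new locus brings new parameters, the overfitting does not average out. This is an instance of the incidental parameter problem of Neyman and Scott [11].

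How long must loci be for the method to work? The examples of [12] show that the answer depends on the shortest branch, but they say nothing about the number of taxa. The obvious argument for consistency makes loci long enough for individual gene trees to be estimated correctly. That takes at least order $\log n$ sites per locus, and it also requires gene trees to match the species tree. Neither is available when recombination bounds $L$ and $n$ is large.

We show that, for short branches and a bounded level of ILS on each branch, the required locus length does not grow with $n$. Under these conditions:

- a locus of constant length favors the species tree over any given alternative with high probability, by a margin proportional to the distance between the two trees;
- $O(\log n)$ such loci determine the whole unrooted species tree.

This holds although no method can reliably recover a gene tree from one such locus, and although a typical gene tree may differ from the species tree in many places.

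The closest earlier result is that of Roch and Sly [13], which followed [10, 7]. They proved that ordinary maximum likelihood needs $O(\log n)$ sites below the Kesten–Stigum threshold. In their setting all sites share one tree and one set of branch lengths, and both true and fitted lengths lie on a known finite grid. We borrow two ideas from them: a union bound organized by an edit distance between trees, and tests built from reconstructed ancestral states. We assume shorter branches than they do. Our main new difficulty is that a union bound over branch lengths is impossible when $L$ is constant.

For a known topology whose branches are short and of comparable length, Clancy, Lyu and Roch [3, 4] proved that the expected Hessian of the log-likelihood decays away from its diagonal. They built on a robustness theorem for ancestral reconstruction obtained with Sly [5]. We need related estimates when the ratio of longest to shortest branch is arbitrary, as in the Felsenstein zone, and we prove them below. Other estimators, including METAL [6], log-det distances [2] and CASTER [16], are consistent on short loci at any level of ILS under their own model assumptions. Our subject is the estimator studied in [12].

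## Multi-locus evolution under the MSC

We use the Cavender–Farris–Neyman (CFN) model with states $\pm1$. On a binary tree $T$, the state at one vertex is uniform, and the state flips across each edge $e$ independently with probability $q_e\in[0,1/2]$. A branch of length $\lambda$ has flip probability $(1-e^{-2\lambda})/2$. We write $\phi_e=1-2q_e$, and $P_{T,q}$ for the law of the leaf states.

In the MSC+CFN model, each branch $e$ of a rooted binary species tree has a length $\lambda_e$ and a population parameter $\theta_e$. One lineage is sampled per species, and each pair of lineages in $e$ coalesces at rate $2/\theta_e$. The population above the root has infinite length and its own $\theta$. A locus consists of $L$ independent CFN sites on the resulting gene tree.

For a locus $\chi=(\chi_1,\dots,\chi_L)$ and an unrooted binary topology $T$, let
$$\ell^*(T,\chi)=\max_{q\in[0,1/2]^{E(T)}}\ \sum_{i=1}^L\log P_{T,q}(\chi_i).$$
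A *partitioned ML topology* for loci $\chi^1,\dots,\chi^m$ is a maximizer of $\sum_j\ell^*(T,\chi^j)$.

**Consistency of partitioned maximum likelihood.**

**Theorem 1 (Constant locus length under the MSC).** *There is an absolute constant $g_1>0$ such that, for every $f\in(0,g_1]$, there are $L_0,\theta_0,c>0$ depending only on $f$ with the following property. Take any rooted binary species tree topology on $n\ge4$ taxa and any $L\ge L_0$. Generate $m$ independent loci of length $L$ under the MSC+CFN model, with branch lengths in $[f,g_1]$ and all population parameters at most $\theta_0$. These lengths and parameters may differ between loci.*

*Then the unrooted species tree is the unique partitioned ML topology with probability at least*
$$1-16n^3e^{-m}.$$
*This remains true if up to $cm$ loci are afterwards replaced by arbitrary alignments of length $L$.*

**Loci with a common topology.** Without ILS, only the total number of sites matters once $L\ge L_0$.

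**Theorem 2 (Partitioning preserves the optimal data requirement).** *There is an absolute constant $g_0>0$ such that, for every $f\in(0,g_0]$, there are $L_0,c>0$ depending only on $f$ with the following property. Suppose $m$ independent loci of length $L\ge L_0$ evolve under the CFN model on a common binary topology with $n\ge4$ leaves, each with its own flip probabilities in $[f,g_0]$. Then that topology is the unique partitioned ML topology with probability at least $1-16n^3e^{-cmL}$.*

There are $2^{nmL}$ datasets and $(2n-5)!!$ topologies. Hence any method that succeeds with probability $1/2$ on every topology needs $mL\ge(1-o(1))\log_2 n$.

## Theoretical framework

Both theorems come from a statement about a single locus, in a model that treats gene tree discordance as sparse damage to the species tree.

**Setting for analysis.** Fix an unrooted binary topology $T^0$. Describe a site by indicators $\xi_e\in\{0,1\}$ recording whether the states at the two ends of $e\in E(T^0)$ differ. They determine states $\sigma_x$ at all vertices up to a global sign, which affects no likelihood.

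A locus *follows $T^0$ with parameters $(f,g,\delta)$* if there are a random vector $p\in[f,g]^{E(T^0)}$ and a random set $\mathcal D$ of *defective* edges such that:

- $\mathbf P[F\subseteq\mathcal D]\le\delta^{|F|}$ for every nonempty edge set $F$;
- given $p$, $\mathcal D$ and all indicators on $\mathcal D$, the other indicators are independent across edges and sites, with $\mathbf P[\xi_e=1]=p_e$.

Put $\kappa=\min\{L,\log(1/\delta)\}$, so that $\kappa=L$ when $\delta=0$.

Given another topology $T$, identify its internal vertices with those of $T^0$ by a bijection. Let $d=d(T^0,T)$ be the least number, over all such bijections, of edges of $T^0$ that are not edges of $T$. This is a version of the blow-up distance of [13].

**Basic claims.**

**Claim 1 (Margin at one locus).** *There is an absolute $g_0>0$ such that, for every $f\in(0,g_0]$, there are $\kappa_0$ and $c\in(0,1]$ depending only on $f$ with the following property. If $\chi$ follows $T^0$ with parameters $(f,g_0,\delta)$ and $\kappa\ge\kappa_0$, then for every $T\ne T^0$,*
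$$\mathbf P\big[\ell^*(T^0,\chi)-\ell^*(T,\chi)<c\,dL\big]\le e^{-c\kappa d}.$$

**Claim 2 (The MSC produces sparse defects).** *Suppose a species tree has branch lengths in $[f,g]$, with $g\le1/6$, and population parameters at most $\theta$. Then an MSC+CFN locus follows its unrooted topology with parameters $\big(f/4,\ 3g,\ 2^7(2\theta/f)^{1/6}\big)$.*

**Analysis of partitioned ML.** To prove Claim 1, we take optimal parameters $q$ on $T$ and build better ones on $T^0$.

(a) We find a *core* that contains the places where the trees differ and absorbs nearby clusters of poorly fitted edges. Around the core we use the true parameters. Elsewhere we keep $q$, so both trees receive the same benefit from overfitting.

(b) We show that the change gains an amount proportional to $L$ times the size of the core.

(c) We show that errors in $q$ outside the core cost less than this gain. The boundary of a set in a tree can be as large as the set itself, so this step needs strong decay. We obtain it from the likelihood equations that $q$ satisfies.

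We now fix notation. Constants $C,c$ are absolute, subscripts show any other dependence, and values may change between lines. We use a small absolute constant $\gamma\le1/2$ and set $g_0=(\gamma/144)^2/2$. We also use a large integer $r=r(f)$ and set $R=20r$. Constants $C_f,c_f$ do not depend on $r$. Distances between two edges are measured in the line graph.

Fix an optimal identification of $T$ with $T^0$. Vertex degrees agree, so the edges belonging to only one of the trees have at most $2d$ endpoints. The subtree of $T^0$ spanned by these endpoints is the *skeleton*. The set $M$ of *marks* consists of these endpoints and the branch points of the skeleton. Thus $d\le|M|\le4d$, and every edge with an unmarked endpoint is common to both trees.

A *candidate* is a vertex set $K\supseteq M$ such that each component of $T^0[K]$ contains a mark, and each path between two components has at least $R$ interior vertices. Put $s=|K|$. Since the branch points of the skeleton lie in $K$, each component of $T^0-K$ is joined to $K$ by one or two edges. We attach the following objects to $K$.

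- If a component is joined by two edges, the path through them lies in the skeleton. Its $r$ middle edges form a *gap*. There are at most $4d$ gaps.
- An edge leaving $K$ at a vertex $v$ has a *territory*: everything reachable from $v$ through that edge without passing through another vertex of $K$ or of a gap. It is a binary tree whose leaves are the *entrance* $v$, some taxa, and possibly an end of a gap, called the *exit*. The exit is at distance at least $9r$ from $v$. There are at most $3s$ territories, and they are edge-disjoint.
- $K^+$ is the set of vertices at distance less than $3r$ from $K$, so $|K^+|\le2\cdot8^rs$. An edge of either tree is *inner* if both ends lie in $K^+$, and *outer* otherwise. Outer edges are common to both trees.
- Giving entrance edges depth $1$, the edges of depth $3r$ in a territory form its *ring*. These are the edges leaving $K^+$.

Let $p^\circ$ equal $1/2$ on the gaps and $p$ elsewhere, and let $P^\circ=P_{T^0,p^\circ}$. Let $Q_q$ be the CFN law on $T$ with parameters $q$ on inner edges and $p^\circ$ on outer edges. The affinity of two laws is $\operatorname{Aff}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$.

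**Lemma 1 (Separation).** *There are $c_1=c_1(f)>0$ and an absolute $C_0\ge16$, the latter independent of $\gamma$, such that the following hold for $r\ge C_0$ and every candidate $K$.*

*(a) For every $q$, $\operatorname{Aff}(P^\circ,Q_q)\le e^{-c_1d}$.*

*(b) Let $0<\varepsilon<1$. If $d\le s/(C_0R)$ and at least $s/(4R)$ common edges inside $K$ have $|q_e-p_e|\ge\varepsilon/2$, then $\operatorname{Aff}(P^\circ,Q_q)\le\exp(-\varepsilon^22^{-C_0r}s)$.*

For a directed edge $e=(x,y)$, define the *message* $A_e$ as follows: $A_e^2$ is the likelihood of the leaf states beyond $e$ given state $-\sigma_x$ at $x$, divided by their likelihood given $\sigma_x$. The pruning recursion reads
$$A_e=\Big(\frac{t+a^2}{1+ta^2}\Big)^{1/2-\xi_e},\qquad t=\frac{q_e}{1-q_e}.\tag{1}$$
Here the *input* $a$ is the product of the messages on the two child edges, and $a=0$ if $y$ is an observed leaf.

Obtain $\xi^\circ$ from $\xi$ by replacing the indicators on defective edges with fresh Bernoulli$(p_e)$ variables. Given $q$ and $\varepsilon$, call a common edge *bad* if it is defective or $|q_e-p_e|>\varepsilon$. Bad edges are *sparse* in a territory if every connected set of $u$ edges containing the entrance edge has at most $u/R$ bad edges.

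**Lemma 2 (Shielding).** *If $\gamma$ is small enough, there is $\varepsilon=\varepsilon(f)\in(0,f/2]$ such that the following holds for all large $r$. Given $p$, each territory has an event, called being typical, that is determined by $\xi^\circ$ on its edges and has probability at least $1-C_{f,r}e^{-c_{f,r}L}$. Suppose the territory is typical, $q$ maximizes the likelihood of the locus on $T$, and bad edges are sparse in the territory. Then each ring edge $e$, directed away from the entrance, satisfies*
$$\frac1L\sum_{i=1}^L\sup\big|\log A_{e,i}-\log A^\circ_{e,i}\big|\le C_f\gamma^{r/2}.$$
*Here $A$ is computed from $(q,\xi)$ and $A^\circ$ from $(p,\xi^\circ)$, and the supremum is over the two inputs at the exit, if there is one.*

The proofs are in the Appendix.

## Discussion

Theorem 2 allows any ratio between the longest and shortest branch. It therefore covers trees that contain any number of copies of the long-branch configuration of [12], provided their flip probabilities are at most $g_0$. The examples of [12] show that $L_0(f)\to\infty$ as $f\to0$. Our result shows that, for short branches, this is the only way the required length can diverge.

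Some upper bound on branch lengths is needed for a logarithmic data requirement. Above the Kesten–Stigum threshold, every method needs polynomially many sites [10]. We do not reach that threshold, and our $g_0$ is very small. We have not tried to optimize $L_0$ or $\theta_0$, so the theorems describe dependence on $n$ and do not give usable numerical cutoffs.

The theorems concern the exact maximizer under the two-state model. They do not address search heuristics, summary methods or high levels of ILS.

## Conclusion

On trees with short branches bounded away from zero, and with limited ILS per branch, the overfitting in a fully partitioned analysis does not accumulate with the number of taxa. A constant locus length gives consistency, and logarithmically many loci give the whole tree. Two questions remain open here: whether the same holds for nucleotide models, and whether it holds up to the Kesten–Stigum threshold.

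## Appendix: Proofs of the main results

### Key lemmas

We begin with two estimates for messages. Call $q$ *regular* at $e$ if $|q_e-p_e|\le f/2$. In that case (1) gives, for every input,
$$\sqrt{f/2}\le A_e\le\sqrt{2/f}.\tag{2}$$

**Lemma 3 (Decay of influence).** *Let $\mathcal U$ be a tree of edges directed away from a top edge $e_0$. Each edge has two children, or ends at an observed leaf, or is a terminal edge with arbitrary input, called a screen. Suppose $r\ge2\log_2(1/f)$ and every connected edge set $U\ni e_0$ has at most $3+|U|/r$ screens.*

*Run (1) twice, with the same indicators, with regular parameters $q$ and $q'$, and with possibly different inputs at the screens. Put $\eta_e=1$ at screens and $\eta_e=|q_e-q'_e|$ elsewhere. Then*
$$|\log A_{e_0}-\log A'_{e_0}|\le C_f\min\Big\{1,\ W\max_e\gamma^{\operatorname{dist}(e_0,e)}\eta_e\Big\}.$$
*The variable $W$ depends only on $p$ and the indicators, and it does not decrease when $\mathcal U$ is extended. For independent Bernoulli$(p_e)$ indicators, $\mathbf EW\le2$, and $\mathbf EA_{e_0}\le\gamma$ if there are no screens.*

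*Proof.* Let $\beta=\sqrt{2g_0}=\gamma/144$ and $\omega_e=1+2\xi_e/p_e$, so that $\mathbf E\omega_e=3$. In (1) we have $p_e/2\le t\le\beta^2$.

If $\xi_e=0$, then $A_e\le\sqrt t+a$ and $|\partial A_e/\partial a|\le1$. If $\xi_e=1$, then $A_e\le t^{-1/2}$ and $|\partial A_e/\partial a|\le1/t$. Hence
$$A_e\le\omega_e(\beta+a),\qquad |A_e-A_e'|\le\omega_e\big(C_f\beta|q_e-q_e'|+|a-a'|\big).$$
At a screen, (2) gives $A_e,A'_e\le\beta/f$.

Call a connected set $U\ni e_0$ *full* if each of its edges has zero or two children in $U$. Let $j$ be the number of its childless edges, or tips. Then $|U|=2j-1$, every tip is within distance $j$ of $e_0$, and at most $4^j$ full sets have $j$ tips. Write $\omega(U)=\prod_{e\in U}\omega_e$, and let $v(U)$ be the number of screens in $U$. Induction from the bottom gives
$$A_{e_0},A'_{e_0}\le\sum_{U\text{ full}}\omega(U)\beta^jf^{-v(U)},\qquad
|A_{e_0}-A'_{e_0}|\le C_f\sum_{U\text{ full}}\omega(U)\beta^jf^{-v(U)}\sum_{e\text{ tip}}\eta_e .$$
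By hypothesis $f^{-v(U)}\le f^{-3}2^j$. Together with (2), this proves the bound with
$$W=\sum_{U\text{ full}}j\,(2\beta/\gamma)^j\,\omega(U).$$
Finally, $\mathbf EW\le\sum_{j\ge1}j(72\beta/\gamma)^j=2$, and without screens $\mathbf EA_{e_0}\le\sum_{j\ge1}(36\beta)^j\le\gamma$. ∎

The *magnetization* of a rooted subtree is the posterior mean of its root state. With input $a$ it satisfies $1-\mu^2=4a^2/(1+a^2)^2\le2a$. At the true parameters, therefore,
$$\mathbf E\mu^2\ge1-2\gamma^2\ge1/2.\tag{3}$$

Let $\mu,\nu$ be the magnetizations of the two sides of an edge $e$, and write $\partial_e=\partial/\partial\phi_e$. The score is
$$\psi_e=\partial_e\log P_q=\frac{\mu\nu}{1+\phi_e\mu\nu}.$$
If $q$ is regular at $e$, then $|\psi_e|\le1/f$. Given $\xi_e$, the score is then a $C_f$-Lipschitz function of $q_e$ and of the logarithms of the at most four adjacent messages directed away from $e$.

**Lemma 4 (Diagonal dominance).** *On any binary tree with $p_e\in[f,g_0]$, put $H_{ee'}(q)=-\partial_e\partial_{e'}\mathbf E_p\log P_q$ and $G_e=H_{ee}(p)$. Then $1/16\le G_e\le C_f$. If $\gamma$ is small enough, there is $\varepsilon(f)\in(0,f/2]$ such that $\|q-p\|_\infty\le\varepsilon$ implies*
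$$H_{ee}(q)\ge G_e/2,\qquad |H_{ee'}(q)|\le\gamma^{3k/4}\sqrt{G_eG_{e'}}\quad\text{for }k=\operatorname{dist}(e,e')\ge1 .$$

*Proof.* We have $G_e=\mathbf E\psi_e^2\le f^{-2}$. Since $\mu^2$ and $\nu^2$ are independent, (3) gives $G_e\ge\mathbf E\mu^2\nu^2/4\ge1/16$.

*Step 1: a formula at $q=p$.* Number the vertices between $e$ and $e'$ as $1,\dots,k$, and let $\phi_j$ be the parameter of the edge $(j,j+1)$. Let $\mu_j$ be the magnetization at $j$ of its side subtree, including the side edge. Let $\mu_0$ and $\mu_{k+1}$ be the magnetizations at the far ends of $e$ and $e'$.

Let $P^*$ be the law that makes the data in these $k+2$ subtrees independent, with their true marginals. Under $P^*$, the signs of the $\mu_j$ are uniform and independent of each other and of the magnitudes. (A zero is given a random sign.) The density $dP_p/dP^*$ is
$$Z=\frac12\sum_{\tau\in\{\pm1\}^k}(1+\phi_e\mu_0\tau_1)(1+\phi_{e'}\mu_{k+1}\tau_k)\prod_{j=1}^k(1+\mu_j\tau_j)\prod_{j=1}^{k-1}\frac{1+\phi_j\tau_j\tau_{j+1}}2 .$$
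This is affine in each of $\phi_e$ and $\phi_{e'}$. Taking the determinant of the product of transfer matrices along the path gives
$$\partial_e\partial_{e'}\log Z=Z^{-2}\mu_0\mu_{k+1}\prod_{j=1}^{k-1}\phi_j\prod_{j=1}^k(1-\mu_j^2);$$
compare the Hessian formula in [4]. Put $z_j=(1-|\mu_j|)/(1+|\mu_j|)$ and $\Pi=z_1\cdots z_k$. Then
$$|H_{ee'}(p)|\le4^k\,\mathbf E^*[\Pi/Z].\tag{4}$$

*Step 2: a lower bound on $Z$.* Put $t_j=(1-\phi_j)/(1+\phi_j)$ for $0<j<k$. Define $t_0$ and $t_k$ in the same way from $\phi_e|\mu_0|$ and $\phi_{e'}|\mu_{k+1}|$. Set $\tau_0=\operatorname{sgn}\mu_0$ and $\tau_{k+1}=\operatorname{sgn}\mu_{k+1}$. Up to a factor between $C^{-k}$ and $C^k$, the sum $Z$ equals the maximum over $\tau$ of
$$\operatorname{wt}(\tau)=\prod_{1\le j\le k:\ \tau_j\ne\operatorname{sgn}\mu_j}z_j\prod_{0\le j\le k:\ \tau_j\ne\tau_{j+1}}t_j .$$
Let
$$X=\max_{0\le i\le k}t_iz_1\cdots z_i,\qquad Y=\max_{0\le j\le k}t_jz_{j+1}\cdots z_k,$$
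with maxima attained at $i$ and $j$. For every choice of signs there are two configurations whose weights have product at least $XY\Pi$:

- If $i<j$, use $\tau_0$ on $1,\dots,i$, use $\tau_{k+1}$ on $j+1,\dots,k$, and use each of the two constant signs in between. Each of $t_i,t_j,z_{i+1},\dots,z_j$ occurs in exactly one of the two weights.
- If $i\ge j$, then $XY\le t_it_j\Pi$. The configurations that pass from $\tau_0$ to $\tau_{k+1}$ at edge $i$ and at edge $j$ have weights at least $t_i\Pi$ and $t_j\Pi$.

Thus $Z\ge C^{-k}\sqrt{XY\Pi}$.

*Step 3: comparison with the diagonal.* Let $Z_0$ be $Z$ evaluated at $\phi_e=0$. Since $Z_0/Z=1-\phi_e\psi_e$ and $\mathbf E\psi_e=0$,
$$\mathbf E^*[Z_0^2/Z]=1+\phi_e^2G_e\le17G_e.$$
Consider the event that $\mu_0$ is negative and all other signs are positive. It has probability $2^{-k-2}$. On it $Z_0\ge C^{-k}$. Looking at the first sign change of $\tau$ also shows $\operatorname{wt}(\tau)\le X$ for every $\tau$. Hence $\mathbf E^*[1/X]\le C^kG_e$, and symmetrically $\mathbf E^*[1/Y]\le C^kG_{e'}$.

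Given $t_0$ and $t_k$, the variable $\sqrt\Pi$ increases and $(XY)^{-1/2}$ decreases in each of the independent variables $z_j$. By Harris's inequality [8] they are negatively correlated. Also $\sqrt{z_j}$ is at most the message on the $j$th side edge, so $\mathbf E\sqrt{z_j}\le\gamma$. Now (4), Step 2 and the Cauchy–Schwarz inequality give
$$|H_{ee'}(p)|\le C^k\,\mathbf E^*\sqrt\Pi\ \,\mathbf E^*(XY)^{-1/2}\le(C\gamma)^k\sqrt{G_eG_{e'}} .$$
For small $\gamma$ this is at most half the asserted bound.

*Step 4: nearby $q$.* Apply Lemma 3 to two regular vectors that differ only at $e'$. This gives $|H_{ee'}(q)|\le C_f\gamma^k$, which suffices when $k$ exceeds some $k_0(f)$.

For $0\le k\le k_0$, the derivative $\partial_e\partial_{e'}\log P_q$ is a smooth function of boundedly many parameters and messages. By (2) these range over a compact set depending only on $f$. Lemma 3 therefore gives $|H_{ee'}(q)-H_{ee'}(p)|\le C_f\|q-p\|_\infty$. Choose $\varepsilon$ small. ∎

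**Proof of Lemma 2.** Take $\varepsilon$ from Lemma 4. Regard the territory $S$ as a CFN tree with indicators $\xi^\circ$, whose entrance and exit are observed leaves. Let $\psi^\circ_e$ be its scores. Call the edges of depth between $r$ and $5r$ the *annulus*.

Call $S$ typical if the following two conditions hold.

1. For each directed edge $e_0$ of depth at most $6r$, the average over sites of $\min\{W,\gamma^{-r}\}$ is at most $3$. Here $W$ is computed on the part of $S$ that starts with $e_0$.
2. For each $e$ in the annulus and each regular $q^\circ$ that equals $p$ beyond depth $6r$, the average over sites of $\psi_e^\circ(q^\circ)$ is within $\gamma^r$ of its mean.

These variables are bounded by $C_{f,r}$, and the scores are $C_{f,r}$-Lipschitz in at most $2^{6r}$ parameters. Hoeffding's inequality and a finite net give the probability bound.

Now assume the hypotheses of the lemma. By sparsity, no edge of depth less than $20r$ is bad. Let $q^\circ$ equal $q$ up to depth $6r$ and $p$ beyond.

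Fix $e$ in the annulus. We compare $\psi^\circ_e(q^\circ)$ with the actual score $\psi_e$ on $(T,q)$. Apply Lemma 3 to each edge $e_0$ adjacent to $e$, directed away from $e$. As screens take the entrance edge, the exit edge and the parents of bad edges, stopping at the first screen in every direction.

To check the hypothesis of Lemma 3, let $U\ni e_0$ be connected. Add to it one bad child of each screen of the third kind, and the path to the entrance. The result is connected and has at most $2|U|+5r+2$ edges. By sparsity, $U$ has at most $2+(2|U|+5r+2)/R\le3+|U|/r$ screens.

All screens, and all edges where $q\neq q^\circ$, are at distance at least $r-2$ from $e_0$. By condition 1, the site averages of $\psi_e$ and $\psi_e^\circ(q^\circ)$ differ by at most $C_f\gamma^r$. The first average is zero, because $q$ is a maximizer and $0<q_e<1/2$. Condition 2 then gives
$$|\mathbf E\psi^\circ_e(q^\circ)|\le C_f\gamma^r .$$

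Since $\mathbf E\psi_e^\circ(p)=0$, we can integrate the Hessian along the segment from $p$ to $q^\circ$. Put $x_e=\sqrt{G_e}\,|q_e^\circ-p_e|$. At most $2^{k+1}$ edges lie at distance $k$ from $e$, and $\sum_{k\ge1}2^{k+1}\gamma^{k/4}\le1/4$ for small $\gamma$. So Lemma 4 gives, throughout the annulus,
$$x_e\le\tfrac12\max_{e'\ne e}\gamma^{\operatorname{dist}(e,e')/2}x_{e'}+C_f\gamma^r .\tag{5}$$

Let $D(e)$ be the distance from $e$ to the nearest edge outside the annulus, and let
$$\Theta=\max_e\frac{x_e}{\gamma^{D(e)/2}+\gamma^r}.$$
If the maximum is attained outside the annulus, then $\Theta\le C_f$. Otherwise (5) and the triangle inequality for $D$ give $\Theta\le\Theta/2+C_f$. In both cases $|q_e-p_e|\le C_f\gamma^{r/2}$ at all depths from $2r$ to $4r$.

Finally, apply Lemma 3 at a ring edge to $q$ and $p$, with screens as before. The maximum in that lemma is at most $C_f\gamma^{r/2}$. Averaging over sites with condition 1 completes the proof. ∎

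**Proof of Lemma 1.** We use three elementary facts.

First, applying the same randomized map to two laws cannot decrease their affinity.

Second, pair up an even number of leaves by paths. The product of their states depends only on the edges covered an odd number of times, and its mean is the product of $\phi_e$ over these edges. Suppose $k$ such products use disjoint edge sets in each of two models, and each has means differing by at least $\eta$ between the models. By independence,
$$\operatorname{Aff}\le e^{-k\eta^2/8}.\tag{6}$$

Third, a subtree hanging away from the skeleton can be *pruned*. We replace its data by a single sign, called a *probe*, whose conditional mean is its magnetization $\mu$ computed with $p$. Under either model the result is again a CFN model, in which the parameter $\phi$ of the edge above the subtree is multiplied by $\mathbf E[\mu\sigma]$, where $\sigma$ is the state at the root of the subtree. This factor is nonnegative, since $\mu$ is odd and increasing in the leaf states. If the subtree has parameters $p$, the factor is $\mathbf E\mu^2\ge1/2$.

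***Part (a).*** Prune every maximal subtree hanging from the skeleton, and keep the names $T^0,T,P^\circ,Q$. The pruned trees are still at distance at least $d$, since any identification of their vertices extends to the original trees.

The unmarked skeleton vertices form paths, and each carries one probe. We call such a path, with its probes, a *chain*. Chains are common to both trees. This decomposition parallels the subtree and chain reductions of [1].

*Step 1: witnesses.* For each directed edge of $T^0$, select a nearest leaf beyond it. Do so recursively, choosing among the selections for its child edges and preferring a probe in a tie. An edge $e$ then has *witnesses* $a,b$ on one side and $a',b'$ on the other, one in each direction away from $e$. An endpoint that is a leaf serves twice.

Write $\langle x,y\rangle$ for the indicator of the path from $x$ to $y$, and put
$$u_e=\tfrac12\big(\langle a,a'\rangle+\langle b,b'\rangle-\langle a,b\rangle-\langle a',b'\rangle\big).$$
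In $T^0$ this is the indicator of $e$. In $T$ it is the indicator of the path $\pi(e)$ separating $a,b$ from $a',b'$, if there is one. Otherwise it is nonpositive.

Call $e$ *settled* if both its ends are at distance at least $2$ from $M$. Its witnesses then lie in its chain, and $\pi(e)=\{e\}$. Call $e$ *remote* if both ends are at distance at least $4$ from $M$, and *near* otherwise. In $T^0$, paths between the witnesses of a near edge avoid the gaps, so their edges have $\phi\ge1/4$.

Call a near edge *deep* if one of its witnesses is farther than $h$ from it. Root $T^0$ at a leaf. Within distance $2$ of a deep edge there is a vertex with no leaf among its descendants for $h-2$ levels. Its $2^{h-3}$ descendants at level $h-3$ carry no probe, so they are marks. Hence there are at most $Cd2^{-h}$ deep edges. Fix an absolute $h\ge4$ that makes this at most $d/100$.

*Step 2: blocks.* In $T$, contract each chain to a point, and likewise each mark together with its probes. The resulting tree has at most $8d$ nodes and maximum degree $3$. Let $B$ be a large even number. Repeatedly detaching a subtree with between $B/2$ and $B$ nodes, we delete at most $16d/B$ edges and leave components with at most $B$ nodes. Their preimages in $T$ are the *blocks*.

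A near edge that is not deep is *split* if its witnesses meet more than one block. Otherwise it is *assigned* to the block containing them. A block has at most $CB$ leaves within distance $h+5$ of $M$, so at most $CB$ edges are assigned to it.

For edges $e,e'$ assigned to the same block, consider the products $\sigma_x\sigma_y\sigma_{x'}\sigma_{y'}$, where $x,y$ are witnesses of $e$ and $x',y'$ are witnesses of $e'$. Repetitions are allowed. The block is *faulty* if some such product has means under $P^\circ$ and $Q$ that differ by more than $\eta$. Call an edge *clean* if it is remote or is assigned to a block that is not faulty.

*Step 3: at least $d/30$ edges are not clean.* Give edges the weights $w=-\log\phi$. Under $P^\circ$, the means in Step 2 are bounded below by an absolute constant. For paths $I,I'$ we have $2w(I\cap I')=w(I)+w(I')-w(I\triangle I')$. So, for edges assigned to a block that is not faulty, each of the sums $\sum wu_e$ and $\sum wu_eu_{e'}$ differs by at most $C\eta$ between the two models.

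In $T^0$, the first sum is at least $2f$ and the second vanishes for $e\ne e'$. For small $\eta=\eta(f,B)$, it follows that $\pi(e)$ exists and has weight at least $f$. Its overlaps with the other paths of its block have total weight at most $CB\eta<f$. Hence $\pi(e)$ has an edge lying on the path of no other clean near edge.

If $e$ is clean and unsettled, then $\pi(e)$ contains no remote edge. There are two cases to exclude.

- If $\pi(e)$ contained both a remote edge and a non-remote one, it would contain a settled near edge $e''$. That edge is assigned to the same block and has $\pi(e'')=\{e''\}$. This contradicts the previous paragraph.
- If $\pi(e)$ had only remote edges, one of its ends would be a chain vertex at distance at least $4$ from $M$ that is a median of three witnesses. Its probe would then be a witness of $e$. But the witnesses of an unsettled edge attach within distance $3$ of $M$.

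So every clean edge $e$, remote or not, has an edge $\iota(e)\in\pi(e)$ that lies on the path of no other clean edge.

Let $u$ be the number of edges that are not clean. Exactly $u$ edges of $T$ lie outside the image of $\iota$. If $\pi(e)$ has more than one edge, then $\iota(e)$ is adjacent to one of these. Thus for all but $5u$ edges $e$, the path $\pi(e)$ is the single edge $\iota(e)$. All but $10u$ internal vertices of $T^0$ have three edges of this kind.

Map each such vertex to the median in $T$ of its three selected leaves. The map is injective, because the images of its three edges use up all edges at that median. Extend it to a bijection of the internal vertices. This bijection preserves all but $30u$ edges, so $d\le30u$.

Consequently, either at least $d/100$ edges are split, or at least $d/100$ are assigned to faulty blocks.

*Step 4: many split edges.* Each split edge supplies two witnesses in different blocks. Color the blocks with two colors so that at least half of these pairs receive both colors.

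Root $T^0$ at an internal vertex, with a fictitious edge above the root that has $\phi=0$. The *stem* of a pair is the edge just above the top vertex of its path. Paths and stems stay within bounded distance of their split edges. So we can keep $k\ge cd$ bichromatic pairs $(a_j,b_j)$ whose paths and stems are edge-disjoint. Here $c$ does not depend on $B$.

Let $Q'$ be $Q$ with flip probability $1/2$ on the edges deleted in Step 2. Then $Q\le2^{16d/B}Q'$, and under $Q'$ the data $x$ and $y$ of the two colors are independent. For the matrix $N(x,y)=\sqrt{P^\circ(x,y)}$,
$$\operatorname{Aff}(P^\circ,Q')^4\le\|N\|_{\rm op}^4\le\operatorname{tr}\big[(NN^{\top})^2\big]=\operatorname{Aff}(P_1,P_2).$$
Here $P_1$ is the law of two independent samples $((x,y),(x',y'))$ from $P^\circ$, and $P_2$ is the law of $((x,y'),(x',y))$. The first inequality is the singular value description of order-$1/2$ Rényi dependence; see [9].

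Let $V=\sum_j\sigma_{a_j}\sigma_{b_j}$, evaluated on the first component. Under $P_1$ its terms are independent, with means $\rho_j\ge c$.

Under $P_2$, first reveal in both samples all indicators outside the chosen paths and stems. Then reveal the pairs in order of increasing depth of their top vertices. When pair $j$ is reached, both states above its stem are known, and its stem is traversed independently in the two samples. The conditional mean of the $j$th term is therefore $\pm\phi_{\rm stem}^2\rho_j\le(1-2f)\rho_j$.

The Cauchy–Schwarz inequality and Hoeffding's lemma give, for $\lambda>0$,
$$\operatorname{Aff}(P_1,P_2)^2\le\mathbf E_1e^{-\lambda V}\,\mathbf E_2e^{\lambda V}\le\exp\big(k(\lambda^2-cf\lambda)\big).$$
Optimizing over $\lambda$ yields $\operatorname{Aff}(P^\circ,Q)\le2^{8d/B}e^{-cf^2d}$. Fix $B=B(f)$ so large that this is at most $e^{-c_fd}$. This also fixes $\eta$.

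*Step 5: many faulty blocks.* In the remaining case at least $cd/B$ blocks are faulty. Choose one offending product from each. In $T$ these products use edges of different blocks. In $T^0$ each uses edges within distance $h$ of two edges assigned to its block, so it overlaps at most $C$ others. Keep a constant fraction that are disjoint in $T^0$ and apply (6). This proves (a).

***Part (b).*** Return to the original trees, and orient edges off the skeleton away from it. If a vertex off the skeleton lies in $K^+$, then so does its parent, because each component of $T^0[K]$ contains a mark. Prune the maximal subtrees that avoid both the skeleton and $K^+$. They have parameters $p$ in both models.

Let $e$ be one of the edges in the hypothesis, with both ends at distance at least $3$ from $M$. In each direction away from $e$, at most three steps through unmarked vertices enter a subtree hanging away from the skeleton. From there, descend to a nearest leaf of the pruned tree. This gives leaves $a,b,a',b'$ around $e$, joined by common edges outside the gaps. As before, an endpoint that is a leaf serves twice.

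If a descent takes more than $4r$ steps, its starting vertex has $16^r$ descendants at level $4r$, all in $K^+$. There are at most $2s2^{-r}$ such vertices. So we lose at most $Cd+Cs2^{-r}$ edges by discarding those close to $M$ and those with a long descent. For large $C_0$, at least $s/(8R)$ edges remain.

For each remaining edge, the pair correlations $\rho$ in both models satisfy
$$\phi_e^2\,\rho_{ab}\,\rho_{a'b'}=\rho_{aa'}\,\rho_{bb'} .$$
Under $P^\circ$ all four correlations are at least $2^{-Cr}$. The two values of $\phi_e^2$ differ by at least $\varepsilon/2$. Hence one of the four correlations differs by at least $\varepsilon2^{-Cr}$ between the models.

The corresponding path stays within distance $4r+3$ of $e$. A fraction $2^{-Cr}$ of these paths can therefore be chosen edge-disjoint. Now (6) proves (b), after enlarging $C_0$. ∎

### Partitioned ML on the CFN model with defects

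**Proof of Claim 1.** *Constants.* Fix $\gamma$ small enough for Lemmas 2 and 4, and such that $2^{C_0+4}\sqrt\gamma\le1$. This fixes $g_0$. Given $f$, take $\varepsilon$ from Lemma 2 and $c_1$ from Lemma 1, and put
$$\alpha=\min\{c_1/(C_0R),\ \varepsilon^22^{-C_0r}\}.$$
Since $8^r\gamma^{r/2}\le2^{-(C_0+1)r}$, we can fix $r=r(f)$ large enough for all the lemmas and such that
$$C_f8^r\gamma^{r/2}\le\alpha/8,\qquad 4(1-2f)^r\le c_1/8,$$
where $C_f$ is the constant in (8) below. Then fix $\eta>0$, small in terms of $f$ and $r$, with $1/(2\eta)$ an integer. For a candidate of size $s$, put $J=\max\{c_1d,\alpha s\}$.

*Reference data.* For each candidate $K$, define data $\tilde\chi$ on $T^0$ as follows. Use the indicators $\xi$ on inner edges and $\xi^\circ$ on outer edges. Then alter one indicator in each gap, where necessary, so that the states on $K^+$ agree with the actual states.

*Three events.* For a fixed candidate $K$, consider the following events.

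(E1) At most $\eta s$ of the inner and gap edges of $T^0$ are defective.

(E2) At most $\eta s$ territories fail to be typical.

(E3) Every $q'$ with entries in $\eta\mathbb Z\cap[0,1/2]$ and $\operatorname{Aff}(P^\circ,Q_{q'})\le e^{-J}$ satisfies
$$\sum_{i=1}^L\log\frac{P^\circ(\tilde\chi_i)}{Q_{q'}(\tilde\chi_i)}\ge JL .$$

There are at most $3\cdot8^rs$ inner and gap edges, so (E1) fails with probability at most $2^{3\cdot8^rs}\delta^{\eta s}$.

Now condition on $p$, $\mathcal D$ and the defective indicators. Territories are edge-disjoint, so for large $L$, (E2) fails with probability at most $2^{3s}(C_{f,r}e^{-c_{f,r}L})^{\eta s}$.

To treat (E3), assume (E1). Subtrees attached at interior vertices of a gap contribute the same factor to $P^\circ$ and to $Q_{q'}$. The ratio $Q_{q'}/P^\circ$ at a site therefore depends only on the indicators outside the gaps and on the parity of each gap.

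Compare the law of these variables for $\tilde\chi_i$ with their law under $P^\circ$, where the parities are uniform. A defective inner edge contributes a factor at most $1/f$ to the density. A gap containing a defect contributes at most $2\le1/f$. Any other gap contributes at most $1+(1-2f)^r$, since its parity includes $r$ independent indicators. For small $\eta$, the density is thus at most
$$f^{-\eta s}\big(1+(1-2f)^r\big)^{4d}\le e^{J/4}.$$

The sites are conditionally independent. By Markov's inequality applied to $\prod_i\sqrt{Q_{q'}(\tilde\chi_i)/P^\circ(\tilde\chi_i)}$, a given $q'$ violates (E3) with probability at most
$$e^{JL/2}\big(e^{J/4}e^{-J}\big)^L=e^{-JL/4}\le e^{-\alpha sL/4}.$$
There are at most $\eta^{-2\cdot8^rs}$ choices of $q'$.

There are at most $8^s$ candidates of size $s$, since one can explore outward from $M$ and record at each vertex which neighbors belong to $K$. Also $s\ge d$. As $r$ and $\eta$ depend only on $f$, the three events hold for all candidates at once except with probability at most
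$$\sum_{s\ge d}e^{(C_f-c_f\kappa)s}\le e^{-c_f\kappa d/2},$$
provided $\kappa\ge\kappa_0(f)$. Assume from now on that they hold.

*The core.* Let $q$ maximize the likelihood of $\chi$ on $T$. Write $b(K)$ for the number of bad edges inside $K$, and $\operatorname{comp}(K)$ for the number of components of $T^0[K]$. Among the sets $K\supseteq M$ whose components all contain marks, choose one maximizing
$$R\,b(K)-|K|-R\operatorname{comp}(K).$$

Adding a path that merges two components cannot increase this quantity, so $K$ is a candidate. Adding a connected set at the entrance of a territory cannot increase it either, so bad edges are sparse in every territory. Comparison with the set $M$ gives
$$s\le R\,b(K)+8Rd.\tag{7}$$

Round the inner entries of $q$ up to multiples of $\eta$, obtaining $q'$. Each transition probability for $q$ is at most $1+2\eta$ times that for $q'$. So $Q_q\le e^{J/4}Q_{q'}$ for small $\eta$.

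We check that $\operatorname{Aff}(P^\circ,Q_{q'})\le e^{-J}$. If $d>s/(C_0R)$, then $J=c_1d$ and Lemma 1(a) applies. Otherwise (7) gives $b(K)\ge s/(2R)$. By (E1), for small $\eta$ at least $s/(4R)$ of these edges have $|q'_e-p_e|\ge\varepsilon/2$, so both parts of Lemma 1 apply. Hence (E3) yields
$$\sum_i\log\frac{P^\circ(\tilde\chi_i)}{Q_q(\tilde\chi_i)}\ge\frac34JL .$$

*Return to the actual data.* Let $\bar q$ be the vector on $T^0$ that equals $p$ on inner edges and $q$ on outer edges.

Each site likelihood is a sum, over states $\tau$ on $K^+$ that agree with the observed leaves there, of an inner factor times an outer factor. The likelihoods $P_{T^0,\bar q}(\chi_i)$ and $P_{T,q}(\chi_i)$ share an outer factor $O_i(\tau)$. Replacing it by the outer factor $\tilde O_i(\tau)$ of $(p^\circ,\tilde\chi_i)$ turns them into $P^\circ(\tilde\chi_i)$ and $Q_q(\tilde\chi_i)$. Both outer factors are positive, because the maximum likelihood is positive and $q$ is regular on the rings. Consequently,
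$$\log\frac{P_{T^0,\bar q}(\chi_i)}{P_{T,q}(\chi_i)}\ge\log\frac{P^\circ(\tilde\chi_i)}{Q_q(\tilde\chi_i)}-\Omega_i,
\qquad \Omega_i=\max_\tau\log\frac{O_i}{\tilde O_i}-\min_\tau\log\frac{O_i}{\tilde O_i}.$$

Changing the state at the inner end of a ring edge $e$ multiplies the factor of the outer component beyond $e$ by $A_e^{\pm2}$. Changing states one at a time gives
$$\Omega_i\le2\sum_{e\text{ in a ring}}\sup|\log A_{e,i}-\log A^\circ_{e,i}|.$$
Use Lemma 2 on typical territories, and (2) together with (E2) on the others. For small $\eta$,
$$\sum_i\Omega_i\le C_f8^r(\gamma^{r/2}+\eta)\,sL\le\frac14JL .\tag{8}$$
Therefore
$$\ell^*(T^0,\chi)-\ell^*(T,\chi)\ge\sum_i\log\frac{P_{T^0,\bar q}(\chi_i)}{P_{T,q}(\chi_i)}\ge\frac{JL}2\ge\frac{c_1}2\,dL.\qquad∎$$

**Proof of Theorem 2.** We treat the more general case of $m$ independent loci that follow $T^0$ with parameters $(f,g_0,\delta)$. Let $c$ be the constant of Claim 1, and allow up to $cm/4$ loci to be replaced arbitrarily.

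Fix $T$ at distance $d\ge1$. Setting a flip probability to $1/2$ reduces a site likelihood by a factor of at most $2$. Doing so on the $d$ edges of $T$ that are absent from $T^0$ produces a law that is also realized on $T^0$. Hence every alignment satisfies
$$\ell^*(T^0,\chi)-\ell^*(T,\chi)\ge-dL\log2\ge-dL .$$

If $T$ scores at least as well as $T^0$, then at least $cm/2$ loci have margin below $cdL$. At least $cm/4$ of them are original loci. By Claim 1 and independence, this has probability at most
$$2^me^{-c^2\kappa dm/4}\le e^{-c^2\kappa dm/8}$$
once $\kappa$ is large in terms of $f$.

A tree at distance $d$ is obtained by deleting $d$ edges and adding $d$ edges, so there are at most $(2n)^{3d}$ of them. Summing over $d$ bounds the error probability by
$$16n^3e^{-c^2\kappa m/8}\tag{9}$$
whenever this quantity is at most $1$. Otherwise the bound is trivial. For Theorem 2, take $\delta=0$, so that $\kappa=L$. ∎

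### Extension to the MSC+CFN model

**Proof of Claim 2.** In the population above each internal vertex $v$ of the rooted species tree, run an independent Kingman coalescent started from infinitely many lineages. Use its first few labels for the lineages that actually enter. Its expected time to a common ancestor is at most $\theta$. Call $v$ *slow* if that time exceeds $f/2$. Vertices are slow independently, each with probability at most $2\theta/f$. Leaves are never slow.

Call $v$ *normal* if neither it nor any of its children is slow. Declare an edge of the unrooted tree $T^0$ defective unless both its ends are normal. For the edge created by suppressing the root, require the root to be normal as well.

The status of an edge depends on at most seven vertices, and a slow vertex makes at most six edges defective. So $F\subseteq\mathcal D$ forces at least $|F|/6$ slow vertices in a given set of at most $7|F|$ vertices. This yields the stated value of $\delta$.

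Next we choose a point $x_v$ on the gene tree for each vertex $v$.

- If $v$ is a leaf, $x_v$ is that leaf.
- If $v$ is internal and normal, exactly two lineages enter the population above it, and they merge within time $f/2$. Let $x_v$ be the point where they merge.
- Otherwise, let $x_v$ be the point where the lineage of some fixed descendant enters that population.

Let $\xi_e$ record whether the states differ at the two points chosen for the ends of $e$. These indicators reproduce the observed leaf states up to sign.

If $e$ is not defective, the path between its two points is a single edge of the unrooted gene tree. Its length lies in $[f/2,3g]$, so its flip probability $p_e$ lies in $[f/4,3g]$. This gene tree edge separates the points $x_v$, for $v$ in $T^0$, exactly as $e$ separates the vertices of $T^0$. So the path chosen for any other edge of $T^0$ avoids it.

Given the coalescents, the indicators of nondefective edges are therefore independent of one another and of all defective indicators. Setting $p_e=f$ on defective edges completes the proof. ∎

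**Proof of Theorem 1.** Let $g_1=g_0/3$. By Claim 2, each locus follows the unrooted species tree with parameters $(f/4,g_0,\delta)$, where $\delta=2^7(2\theta_0/f)^{1/6}$. Let $c$ be the constant of Claim 1 for $f/4$. Choose $L_0$ large and $\theta_0$ small, in terms of $f$ only, so that for every $L\ge L_0$ the value $\kappa=\min\{L,\log(1/\delta)\}$ is large enough for (9) and satisfies $c^2\kappa\ge8$. Then (9) is at most $16n^3e^{-m}$, even if $cm/4$ loci are replaced. ∎
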